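# Linear Representations of Ordering Cones Characterize Local Convexity in Metrizable Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we ask in which real Hausdorff topological vector spaces every closed convex cone is described by continuous linear inequalities, as a lemma of Li, Chen, Teo and Yang asserts. We prove that a metrizable space has this property if and only if it is locally convex. Completeness is not needed, and it suffices to test pointed cones. Every separable metrizable space that is not locally convex even contains a closed convex pointed cone with no nonzero continuous positive functional. Neither separability nor metrizability can be omitted from the respective results. In particular, we construct a nonseparable, non-locally convex quasi-Banach space with a separating dual in which every proper closed convex set lies in a closed half-space.

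**Keywords:** Ordering cone, positive functional, Gerstewitz function, natural quasiconvexity, local convexity.

## 1 INTRODUCTION

In what follows, $V$ is a real Hausdorff topological vector space with topological dual $V^*$. Cones contain the origin and may have empty interior. For a cone $S\subset V$, put $S^+=\{f\in V^*\mid f\ge0\text{ on }S\}$. We begin with the notions to be studied.

**Definition 1.1** A closed convex cone $C\subset V$ is *representable* if there is a possibly empty set $\Gamma\subset V^*\setminus\{0\}$ such that
$$C=\{y\in V\mid f(y)\le 0\ \ \forall f\in\Gamma\}.\tag{1}$$
The space $V$ has *property* (R) if all its closed convex cones are representable.

**Definition 1.2** [3, 16] Let $S\subset V$ be a closed convex pointed cone.

(i) For $k\in S\setminus\{0\}$ and $a\in V$, the *Gerstewitz function* is $\xi_{ka}(y)=\inf\{t\in\mathbb R\mid y\in a+tk-S\}$, where $\inf\emptyset=+\infty$.

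(ii) A mapping $g:[0,1]\to V$ is *naturally $S$-quasiconvex* if $g(t)\in\operatorname{co}\{g(t_1),g(t_2)\}-S$ whenever $t_1\le t\le t_2$.

**Definition 1.3** An *F-seminorm* on a real vector space is a function $q$ with values in $[0,\infty)$ such that $q(x+y)\le q(x)+q(y)$, $q(tx)\le q(x)$ for $|t|\le1$, and $q(tx)\to0$ as $t\to0$.

Scalarization is a main tool for vector minimax inequalities (see [2, 12, 16]). In their treatment of set-valued mappings, Li, Chen, Teo and Yang [12, Lemma 2.2] state that every $V$ has property (R). From this they derive a formula of the type
$$\xi_{ka}(y)=\sup\left\{\frac{f(y)-f(a)}{f(k)}\ \Big|\ f\in S^+,\ f(k)>0\right\}.\tag{2}$$
They use the lemma only for a cone with interior points, where it is valid. In general it fails: for $0<p<1$, the dual of $L_p[0,1]$ is trivial, so its positive cone is not representable. Every locally convex space has (R), by the Hahn–Banach theorem. This raises the question: *in which other spaces is the lemma true?*

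The closest earlier results concern subspaces. Duren, Romberg and Shields [1] asked whether a complete metrizable space that is not locally convex must contain a closed subspace that is not weakly closed, or even a proper closed weakly dense subspace (see also [15]). Kalton [5] answered the first question affirmatively. Ribe [13] obtained the same conclusion without completeness when $V$ is isomorphic to $V\times V$. However, Kalton [8, Theorem 1.3] found an incomplete metrizable space, not locally convex, in which every closed subspace is weakly closed. For the second question, Kalton [6] gave an affirmative answer when $V$ is also separable and $V^*$ separates points.

We show that the answers for cones need neither completeness nor a separating dual. A metrizable space has (R) exactly when it is locally convex (Theorem 3.2). In a nonzero separable metrizable space, local convexity already follows if every closed convex pointed cone has one nonzero continuous positive functional (Theorem 3.3). The latter result fails for a nonseparable quasi-Banach space with a separating dual (Theorem 3.4). Thus separability cannot be removed from Kalton's theorem in [6], which to our knowledge was not known. Two standard facts will be used.

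**Lemma 1.1** (see [10, Chapter 1]) *Every vector topology is generated by its continuous F-seminorms. If it is pseudometrizable, that is, has a countable base at $0$, then it is generated by one F-seminorm. This F-seminorm vanishes only at $0$ when the topology is Hausdorff.*

**Lemma 1.2** *Let $V$ be metrizable, with a base $(U_n)$ of balanced neighborhoods of $0$. The sets $\operatorname{co}U_n$ form a base at $0$ for a coarser pseudometrizable locally convex topology $\kappa$ with dual $V^*$. The two topologies coincide if and only if $V$ is locally convex.*

**Remark 1.1** The duals in Lemma 1.2 agree because $|f|\le1$ on $U_n$ if and only if $|f|\le1$ on $\operatorname{co}U_n$. The topology $\kappa$ need not be Hausdorff.

Section 2 constructs cones that distinguish two F-seminorms and records estimates for quasilinear mappings. Section 3 contains the characterizations and the counterexamples.

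## 2 F-SEMINORMS AND QUASILINEAR MAPPINGS

Let $q$ and $r$ be F-seminorms on a real vector space $W$.

**Definition 2.1** We call $q$ *$r$-continuous* if $r(z_n)\to0$ implies $q(z_n)\to0$. We call $q$ *$r$-closable* if this implication holds for every $q$-Cauchy sequence $(z_n)$.

The regularization in the next lemma, and the selection procedure in Case 2 of Proposition 2.1, are adapted from the construction of basic sequences in [5, 11]; see also [6].

**Lemma 2.1** *Suppose that $q$ is $r$-closable but not $r$-continuous. Define*
$$p(x)=\sup_{\varepsilon>0}\ \inf\{q(x-z)\mid r(z)<\varepsilon\}.$$
*Then:*

(i) *$p$ is an $r$-lower semicontinuous F-seminorm, and $p\le q$;*

(ii) *$p(x)=0$ implies $q(x)=0$;*

(iii) *$p$ is not $r$-continuous.*

**Proof.** (i) Taking $z=0$ gives $p\le q$. Adding and scaling the vectors $z$ gives $p(x+y)\le p(x)+p(y)$ and $p(tx)\le p(x)$ for $|t|\le1$. If $p(x)>a$, then $\inf\{q(x-z)\mid r(z)<2\varepsilon\}>a$ for some $\varepsilon>0$. Hence $p(x')>a$ whenever $r(x'-x)<\varepsilon$.

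(ii) If $p(x)=0$, there are $z_n$ with $r(z_n)\to0$ and $q(x-z_n)\to0$. Closability gives $q(z_n)\to0$, so $q(x)=0$.

(iii) Suppose that $p$ is $r$-continuous. Since $q$ is not, there are $\eta>0$ and $z_1$ with $q(z_1)>\eta$ and $p(z_1)<\eta/4$. Given $z_n$ with $p(z_n)<\eta2^{-n-1}$, the definition of $p$ provides $z_{n+1}$ with
$$q(z_n-z_{n+1})<\eta2^{-n-1}$$
and with $r(z_{n+1})$ as small as we wish. We may therefore require $r(z_{n+1})<1/n$ and $p(z_{n+1})<\eta2^{-n-2}$. The resulting sequence is $q$-Cauchy, $r(z_n)\to0$, and $q(z_n)>\eta/2$ for all $n$. This contradicts closability. $\square$

**Proposition 2.1** *Suppose that $q$ is not $r$-continuous, and let $D\subset W$ be nonempty and countable. Then there is a convex cone $S_0\ne\{0\}$ such that:*

(i) *$D$ lies in the $r$-closure of $S_0$;*

(ii) *if both $u$ and $-u$ lie in the $q$-closure of $S_0$, then $q(u)=0$.*

**Proof.** Let $(d_j)_{j\ge1}$ list each point of $D$ infinitely often. In each of the two cases below, we first fix a number $\delta>0$. Put $\varepsilon_j=\delta2^{-j-2}$, and take positive integers $M_j$ with $q(d_j/M_j)\le\varepsilon_j$. We shall choose vectors $x_j$ satisfying
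$$r(x_j)<\frac1{jM_j}.\tag{3}$$
Set $y_j=x_j+d_j/M_j$, and let $S_0$ consist of the finite nonnegative combinations of the $y_j$. Since $r(M_jy_j-d_j)\le M_jr(x_j)<1/j$, assertion (i) will hold. In both cases we shall have $q(x_j)>3\delta$, so $y_j\neq0$.

To verify (ii), we shall consider $u_n,v_n\in S_0$ such that
$$q(u_n-u)\to0,\qquad q(v_n+u)\to0.\tag{4}$$
We fix a representation of each $u_n$ and $v_n$ with nonnegative coefficients. Notice that $q(u_n+v_n)\to0$.

*Case 1: $q$ is not $r$-closable.* There is a $q$-Cauchy sequence $(z_n)$ with $r(z_n)\to0$ and $q(z_n)\to4\delta>0$. Choose a subsequence $(x_j)$ satisfying (3), $q(x_j)>3\delta$ and $q(x_{j+1}-x_j)\le\varepsilon_j$. Then $q(y_{j+1}-y_j)\le3\varepsilon_j$.

Every $b\in B:=\operatorname{co}\{y_j\mid j\ge1\}$ is a finite sum
$$b=y_1+\sum_j t_j(y_{j+1}-y_j),\qquad 0\le t_j\le1.$$
Consequently,
$$q(b)>3\delta-\delta/8-3\delta/4>\delta\qquad\forall b\in B.\tag{5}$$
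Moreover, dominated convergence gives
$$\sup_{b\in B}q(tb)\le q(ty_1)+\sum_{j\ge1}q\big(t(y_{j+1}-y_j)\big)\to0\qquad(t\to0).\tag{6}$$

If $N$ is a positive integer and $\sigma\ge1/N$, then (5) gives $q(\sigma b)>\delta/N$ for all $b\in B$. Under (4), the sum of the coefficients of $u_n+v_n$ therefore tends to $0$. The same is then true of $u_n$. By (6), $q(u_n)\to0$, and hence $q(u)=0$.

*Case 2: $q$ is $r$-closable.* Let $p$ be as in Lemma 2.1. By part (iii) of that lemma, there is $\delta>0$ such that $p(x)>3\delta$ for vectors $x$ with arbitrarily small $r(x)$.

Suppose that $y_1,\dots,y_{j-1}$ have been chosen. The set
$$K_j=\Big\{\sum_{i<j}t_iy_i\ \Big|\ |t_i|\le1\Big\}$$
has a finite $\varepsilon_j/3$-net for $p$. By lower semicontinuity, we can choose $x_j$ satisfying (3) and $p(x_j)>3\delta$ such that $p(c+tx_j)>p(c)-\varepsilon_j/3$ for all points $c$ of the net and all $|t|\le1$. It follows that
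$$p(c+ty_j)\ge p(c)-2\varepsilon_j\qquad\forall c\in K_j,\ |t|\le1.$$
Thus every finite sum $y=\sum_jt_jy_j$ with $|t_j|\le1$ satisfies
$$p\Big(\sum_{j\le m}t_jy_j\Big)\le p(y)+\delta2^{-m-1}\qquad\forall m\ge0.\tag{7}$$

If in addition $|t_m|=1$ for some $m$, then (7), used for $m$ and $m-1$, gives
$$3\delta-\delta/8<p(y_m)\le2p(y)+3\delta/4,$$
so that $p(y)>\delta$. By scaling, every finite sum with $\max_j|t_j|\ge1/N$ satisfies $p(y)>\delta/N$.

Under (4), the largest coefficient of $u_n+v_n$ therefore tends to $0$. So does the largest coefficient of $u_n$, and we may assume that all coefficients of all $u_n$ lie in $[0,1]$. Fix $n$, and take $m$ beyond all indices occurring in $u_n$. Applying (7) to $u_n-u_l$ and letting $l\to\infty$, we get
$$p(u_n)\le p(u_n-u)+\delta2^{-m-1}.$$
Letting $m\to\infty$ gives $p(u)\le2p(u_n-u)$ for every $n$. Hence $p(u)=0$, and $q(u)=0$ by Lemma 2.1(ii). $\square$

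**Remark 2.1** Case 1 depends on the coefficients being nonnegative. It is the step that allows us to dispense with completeness and with a separating dual.

For a set $I$, let $c_{00}(I)$ be the space of finitely supported real functions on $I$, with unit vectors $u_i$ and norm $\|x\|=\sum_i|x(i)|$. The following mappings, and the first estimate for them, go back to Kalton [7], Ribe [14], and Kalton and Peck [9].

**Definition 2.2** For a normed space $Y$ and a mapping $\varphi:[0,\infty)\to Y$, put
$$\Omega_\varphi(x)=\sum_{x(i)\ne0}x(i)\,\varphi\Big(\log\frac{\|x\|}{|x(i)|}\Big),\qquad x\in c_{00}(I).$$
Then $\Omega_\varphi(tx)=t\Omega_\varphi(x)$ for all real $t$.

**Lemma 2.2** *Let $\varphi$ be $L$-Lipschitz, and write $\Omega=\Omega_\varphi$.*

(i) *For every convex combination $x=\sum_{\nu=1}^n\lambda_\nu x_\nu$,*
$$\Big\|\Omega(x)-\sum_\nu\lambda_\nu\Omega(x_\nu)\Big\|_Y\le2L\sum_\nu\|x_\nu\|.$$
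*In particular, $\|\Omega(x+y)-\Omega(x)-\Omega(y)\|_Y\le4L(\|x\|+\|y\|)$.*

(ii) *If $L\le1$ and $\|\varphi(s)\|_Y\le1$ for all $s$, then $\|\Omega(x)\|_Y\le\|x\|$ and $\|\Omega(x)-\Omega(y)\|_Y\le3\|x-y\|$.*

**Proof.** (i) Put $m_i=\sum_\nu|x_\nu(i)|$ and $R=\sum_im_i=\sum_\nu\|x_\nu\|$. The mapping $\Lambda(y)=\sum_{m_i>0}y(i)\varphi(\log(R/m_i))$ is linear. Let $y\ne0$ satisfy $|y(i)|\le m_i$ for all $i$. Since $s\log(b/s)\le b/2$ for $0<s\le b$,
$$\|\Omega(y)-\Lambda(y)\|_Y\le L\|y\|\log\frac R{\|y\|}+L\sum_{y(i)\neq0}|y(i)|\log\frac{m_i}{|y(i)|}\le LR.$$
The bound $LR$ also holds for $y=0$. Apply it to $x$ and to each $x_\nu$.

(ii) The first inequality is immediate. For the second, we may assume $R:=\|x\|\ge\|y\|>0$. On $[-R,R]$, define the odd mapping $\theta(t)=t\varphi(\log(R/|t|))$, with $\theta(0)=0$. We have $\|\theta(t)\|_Y\le|t|$ and, for $0<s<t\le R$,
$$\|\theta(t)-\theta(s)\|_Y\le(t-s)+s\log(t/s)\le2(t-s).$$
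Thus $\theta$ is $2$-Lipschitz. Now $\Omega(x)=\sum_i\theta(x(i))$, while
$$\Big\|\Omega(y)-\sum_i\theta(y(i))\Big\|_Y\le\|y\|\log\frac R{\|y\|}\le R-\|y\|\le\|x-y\|.$$
The assertion follows. $\square$

## 3 REPRESENTATION THEOREMS FOR CLOSED CONVEX CONES

We first give a consequence of (R) that does not require $V$ to be metrizable.

**Theorem 3.1** *Let $W$ be a pseudometrizable real topological vector space, and let $T:W\to V$ be linear. Assume that:*

(i) *$V$ has property* (R)*;*

(ii) *$f\circ T$ is continuous for every $f\in V^*$.*

*Then $T$ is continuous.*

**Proof.** Let $r$ generate the topology of $W$. If $T$ is discontinuous, there is a continuous F-seminorm $q_0$ on $V$ such that $q=q_0\circ T$ is not $r$-continuous. Choose $d$ with $q(d)>0$, and apply Proposition 2.1 with $D=\{d,-d\}$.

The closure $C$ of $T(S_0)$ has a representation (1). For $f\in\Gamma$, the functional $f\circ T$ is $r$-continuous and nonpositive on $S_0$. Hence $f(\pm Td)\le0$, and so $\pm Td\in C$. Therefore $\pm d$ lie in the $q$-closure of $S_0$. This gives $q(d)=0$, a contradiction. $\square$

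Recall that the *Mackey topology* $\mu$ is the finest locally convex topology on $V$ with dual $V^*$.

**Corollary 3.1** (i) *If $V$ has* (R)*, then every weakly bounded subset of $V$ is bounded.*

(ii) *If $\mu$ is pseudometrizable, then $V$ has* (R) *if and only if its topology is contained in $\mu$.*

**Proof.** (i) Let $B$ be the absolutely convex hull of a nonempty weakly bounded set. Apply Theorem 3.1 to the inclusion of $\operatorname{span}B$, seminormed by the gauge of $B$, into $V$.

(ii) For necessity, apply Theorem 3.1 to the identity $(V,\mu)\to V$. For sufficiency, closed convex cones are then $\mu$-closed, and the Hahn–Banach theorem applies. $\square$

**Theorem 3.2** *Let $V$ be metrizable. The following statements are equivalent:*

(i) *$V$ is locally convex;*

(ii) *$V$ has property* (R)*;*

(iii) *every closed convex pointed cone in $V$ is representable;*

(iv) *formula* (2) *holds for every closed convex pointed cone $S$, every $k\in S\setminus\{0\}$ and all $a,y\in V$;*

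(v) *for every closed convex pointed cone $S$, a continuous mapping $g:[0,1]\to V$ is naturally $S$-quasiconvex whenever $f\circ g$ is quasiconvex for all $f\in S^+$.*

**Proof.** Assume (i). The other statements follow by standard separation arguments, and (ii) and (iii) are immediate.

For (iv), the inequality $\ge$ in (2) follows from the definition. Since $-k\notin S$, there is $f_0\in S^+$ with $f_0(k)>0$. Let $t$ be a real upper bound for the quotients in (2). Then $(f+\varepsilon f_0)(a+tk-y)\ge0$ for all $f\in S^+$ and $\varepsilon>0$. Letting $\varepsilon\to0$ gives $a+tk-y\in S$, so $\xi_{ka}(y)\le t$.

For (v), the set $\operatorname{co}\{g(t_1),g(t_2)\}-S$ is closed and convex. If it omits $g(t)$ for some $t\in[t_1,t_2]$, separation gives $f\in S^+$ with $f(g(t))>\max\{f(g(t_1)),f(g(t_2))\}$. Thus $f\circ g$ is not quasiconvex.

Now assume that (i) fails. Let $q$ generate the topology of $V$, and let $r$ generate the topology $\kappa$ of Lemma 1.2. Then $q$ is not $r$-continuous. Given a nonempty countable set $D$, let $S$ be the closure in $V$ of the cone in Proposition 2.1. It is a nonzero closed convex cone, and it is pointed because $q$ vanishes only at $0$. Since all members of $V^*$ are $\kappa$-continuous,
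$$f(d)\ge0\qquad\forall f\in S^+,\ d\in D.\tag{8}$$

Take $D=\{d,-d\}$ with $d\ne0$. By (8), every $f\in S^+$ vanishes at $d$. By pointedness, we may assume that $d\notin S$. A representation (1) of $S$ would have $-\Gamma\subset S^+$ and would give $d\in S$. So (ii) and (iii) fail.

For any $k\in S\setminus\{0\}$, formula (2) would give $\xi_{k0}(-d)\le0$. Then $d+tk\in S$ for all $t>0$, and again $d\in S$. So (iv) fails.

Finally, let $g(t)=-4t(1-t)d$. Then $f\circ g=0$ for every $f\in S^+$, but $g(0)=g(1)=0$ and $g(1/2)=-d\notin-S$. So (v) fails. $\square$

**Remark 3.1** For complete spaces, (ii)$\Rightarrow$(i) follows from Kalton's theorem [5]. Without completeness, the corresponding implication for subspaces is false [8, Theorem 1.3].

**Example 3.1** Let $0<p<1$, $V=\mathbb R\times\ell_p$ and
$$S=\{(t,x)\mid x\ge0,\ |t|\le\|x\|_p\}.$$
This cone is closed and pointed, and it is convex by the reverse Minkowski inequality. It contains the points $(1,n^{-1/p}(e_1+\dots+e_n))$, where $e_m$ are the unit vectors. Since $\ell_p^*=\ell_\infty$, these points converge weakly to $(1,0)\notin S$. Thus $S$ is not representable, although $V^*$ separates points.

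**Theorem 3.3** *Let $V\ne\{0\}$ be metrizable and have a countable weakly dense subset, as is the case when $V$ is separable. Then $V$ is locally convex if and only if $S^+\ne\{0\}$ for every closed convex pointed cone $S\subset V$.*

**Proof.** Necessity follows by separation, since a pointed cone differs from $V$. If $V$ is not locally convex, use the cone $S$ in (8) with $D$ weakly dense. Every $f\in S^+$ is then nonnegative on $V$, so $f=0$. $\square$

**Remark 3.2** Kalton [6] obtained a proper closed weakly dense subspace in every non-locally convex space that is separable, complete and metrizable and has a separating dual. Theorem 3.3 gives a weakly dense closed pointed cone without completeness or a separating dual.

For subspaces, the hypothesis on the dual is needed. Ribe's space [14] is separable, complete and not locally convex, and it contains a line $L$ with quotient $\ell_1$. If $M$ is a proper closed subspace, then $M+L$ is closed. Either $M$ is itself a hyperplane, or separation in the quotient places $M$ in a closed hyperplane.

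We now show that separability is essential both in Theorem 3.3 and in [6].

**Theorem 3.4** *There is a real quasi-Banach space $V$ of density character $\aleph_1$ such that:*

(i) *$V^*$ separates the points of $V$;*

(ii) *$V$ is not locally convex;*

(iii) *for every nonempty closed convex set $C\ne V$, some nonzero $f\in V^*$ is bounded below on $C$.*

*In particular, $S^+\ne\{0\}$ for every closed convex cone $S\ne V$, and $V$ has no proper closed weakly dense subspace.*

**Proof.** *Step 1: the space.* Let $I$ have cardinality $\aleph_1$, and let $Z=\ell_1(I)$, with norm $\|\cdot\|$. Let $H=\ell_1$, with norm $\|\cdot\|_1$ and unit vectors $e_1,e_2,\dots$. For $a\in H$, put
$$|a|_*=\sum_{m\ge1}m|a(m)|\in[0,\infty].$$
This function is lower semicontinuous on $H$ and dominates $\|\cdot\|_1$. For $K\ge0$, let $Q_K:H\to H$ replace the first $K$ coordinates by $0$.

Set $w_0=0$, $w_{2m-1}=e_m$ and $w_{2m}=-e_m$. Starting with $n_0=1$, define
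$$N_j=n_0+\dots+n_j,\qquad L_j=\frac{2^{-j-3}}{N_j},$$
and choose an integer $n_{j+1}>n_j$ such that $|w_{j+1}-w_j|_*\le L_j\log(n_{j+1}/n_j)$. Let $\varphi:[0,\infty)\to H$ satisfy $\varphi(\log n_j)=w_j$ and be affine between these points.

Then $\|\varphi(s)\|_1\le1$ for all $s$, and $\varphi$ is $L_j$-Lipschitz for $|\cdot|_*$ on $[\log n_j,\infty)$. Since $Q_K\varphi$ vanishes on $[0,\log n_{2K}]$, it is $L_{2K}$-Lipschitz for $|\cdot|_*$ on all of $[0,\infty)$.

By Lemma 2.2(ii), $\Omega_\varphi$ extends to a homogeneous $3$-Lipschitz mapping $\Omega:Z\to H$ with $\|\Omega(x)\|_1\le\|x\|$. Apply Lemma 2.2(i) to $Q_K\varphi$, and then use density and lower semicontinuity. For every finite convex combination in $Z$, we obtain
$$\Big|Q_K\Big(\Omega\big(\sum_\nu\lambda_\nu x_\nu\big)-\sum_\nu\lambda_\nu\Omega(x_\nu)\Big)\Big|_*\le2L_{2K}\sum_\nu\|x_\nu\|.\tag{9}$$

Define
$$\|(a,x)\|_V=|a-\Omega(x)|_*+\|x\|,\qquad V=\{(a,x)\in H\times Z\mid\|(a,x)\|_V<\infty\}.$$
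By (9) with $K=0$, the set $V$ is a vector space and $\|\cdot\|_V$ is a quasi-norm on it. The norm $\|(a,x)\|_0=\|a\|_1+\|x\|$ satisfies
$$\|v\|_0\le2\|v\|_V.\tag{10}$$
This proves (i).

A Cauchy sequence $(v_n)$ in $V$ has a limit $v$ in $H\times Z$. By lower semicontinuity, $\|v_n-v\|_V\le\liminf_l\|v_n-v_l\|_V$, which tends to $0$. Thus $V$ is complete.

The points $(\Omega(y)+b,y)$, with $y$ and $b$ finitely supported and rational, are dense in $V$. Indeed, to approximate $(a,x)$, choose $y$ near $x$ and then $b$ near $a-\Omega(y)-\Omega(x-y)$ for $|\cdot|_*$. Since $V$ also maps continuously onto $Z$, its density character is $\aleph_1$.

We have $\|(0,u_i)\|_V=1$. The average $x$ of $n_{2m}$ distinct vectors $u_i$ satisfies $\Omega(x)=-e_m$, so $\|(0,x)\|_V=m+1$. Hence the convex hull of the unit ball is unbounded, which proves (ii).

*Step 2: every $\|\cdot\|_0$-dense convex subset $C$ of $V$ contains a point $v$ with $\|v\|_V\le4$.* For each $i\in I$, choose $(a_i,x_i)\in C$ with
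$$\|a_i\|_1+\|x_i-u_i\|\le1/4.\tag{11}$$
The vectors $b_i=a_i-\Omega(x_i)$ satisfy $|b_i|_*<\infty$. Since $I$ is uncountable, there is $K\ge1$ such that $|Q_Kb_i|_*\le1$ for infinitely many $i$. Among these indices, choose disjoint sets $A_0,\dots,A_{2K}$ with $|A_j|=n_j$.

Consider the finite-dimensional ball $B=\{h\in H\mid Q_Kh=0,\ \|h\|_1\le1\}$. For $h\in B$, put
$$t_0=1-\|h\|_1,\qquad t_{2m-1}=\max\{h(m),0\},\qquad t_{2m}=\max\{-h(m),0\}\quad(1\le m\le K).$$
Then $\sum_jt_j=1$ and $\sum_jt_jw_j=h$. Set $\lambda_i=t_j/n_j$ for $i\in A_j$. Summing over $A_0\cup\dots\cup A_{2K}$, define
$$z=\sum_i\lambda_iu_i,\qquad(a,x)=\sum_i\lambda_i(a_i,x_i)\in C,\qquad G(h)=a-\Omega(x).$$
The mapping $G:B\to H$ is continuous.

Since $\|z\|=1$, we have $\Omega(z)=\sum_{t_j>0}t_j\varphi(\log n_j+\log(1/t_j))$. Therefore
$$\|\Omega(z)-h\|_1\le\sum_{t_j>0}L_jt_j\log(1/t_j)\le\sum_{j\ge0}L_j\le1/4.$$
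By (11), $\|a\|_1+\|x-z\|\le1/4$. Consequently,
$$\|h+G(h)\|_1\le\|h-\Omega(z)\|_1+3\|z-x\|+\|a\|_1\le1.$$
Thus $h\mapsto(\mathrm{Id}-Q_K)(h+G(h))$ maps $B$ continuously into itself. By Brouwer's theorem it has a fixed point $h$, and at this point $G(h)=Q_KG(h)$.

Write
$$G(h)=\sum_i\lambda_ib_i+\Big(\sum_i\lambda_i\Omega(x_i)-\Omega(x)\Big).$$
Each sum has $N_{2K}$ terms, and $\|x_i\|\le2$. Hence (9) gives
$$|G(h)|_*=|Q_KG(h)|_*\le1+4L_{2K}N_{2K}\le2.$$
As $\|x\|\le2$, we conclude that $\|(a,x)\|_V\le4$.

*Step 3: proof of* (iii). Let $C\neq V$ be nonempty, closed and convex, and suppose that it is $\|\cdot\|_0$-dense. For $v\in V$, Step 2 applies to each of the sets $n(C-v)$. It gives $c_n\in C$ with $\|c_n-v\|_V\le4/n$, so $v\in C$. This contradicts $C\ne V$.

The Hahn–Banach theorem in the normed space $(V,\|\cdot\|_0)$ now gives a nonzero $\|\cdot\|_0$-continuous linear functional $f$ bounded below on $C$. By (10), $f\in V^*$. If $C$ is a cone, then $f\ge0$ on $C$. If $C$ is a subspace, then $f=0$ on $C$. $\square$

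**Remark 3.3** Metrizability cannot be omitted from Theorem 3.2. Gregory and Shapiro [4] constructed non-locally convex vector topologies lying between a weak topology and its Mackey topology, and all such topologies have (R). Together with Corollary 3.1(ii), this suggests that (R) might always force the topology to be contained in $\mu$. Our last result shows that it does not.

**Theorem 3.5** *Let $I$ be uncountable, and let $\mu$ be the finest locally convex topology on $V=c_{00}(I)$. There is a vector topology $\tau$, strictly finer than $\mu$, with the same closed convex sets. Thus $(V,\tau)$ has* (R)*, although $\tau$ is strictly finer than its Mackey topology.*

**Proof.** Let $\psi(s)=\log(1+s)\sin(\log(1+s))$ for $s\ge0$. This function is $1$-Lipschitz and unbounded, has arbitrarily large zeros, and satisfies $\psi'(s)\to0$ as $s\to\infty$. Put $\Omega=\Omega_\psi$. By Lemma 2.2(i),
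$$\rho(x)=\|x\|+|\Omega(x)|$$
is a quasi-norm. Let $\tau$ be the supremum of $\mu$ and the topology of $\rho$. All linear functionals are $\tau$-continuous, so the Mackey topology of $(V,\tau)$ is $\mu$.

A convex $\mu$-neighborhood of $0$ contains $\varepsilon u_i$ for some $\varepsilon>0$ and infinitely many $i$. On the average of $N$ of these vectors, $\Omega$ equals $\varepsilon\psi(\log N)$. Thus $\rho$ is unbounded on every such neighborhood, and $\tau\ne\mu$.

We claim that $\inf_C\rho\le6$ whenever $C\subset\{x\mid\|x\|\le1\}$ is convex and has $0$ in its $\mu$-closure.

Let $A\subset I$ be finite, let $n\ge1$, and let $O\subset\mathbb R^A\times\mathbb R^n$ be an open box with rational endpoints. Consider the tuples $(i_1,\dots,i_n)$ of distinct elements of $I\setminus A$ such that
$$y+\sum_{\nu=1}^ns_\nu u_{i_\nu}\in C\quad\text{for some }(y,s)\in O.$$
Choose a maximal family $\mathcal T(A,O)$ of pairwise disjoint tuples of this kind. By a countable iteration, there is a countably infinite set $J\subset I$ containing all entries of $\mathcal T(A,O)$ whenever $A\subset J$ and $\mathcal T(A,O)$ is finite.

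Write $J=\{j_1,j_2,\dots\}$, and let $\pi$ be the coordinate projection onto $c_{00}(J)$. Let $q$ be an F-seminorm generating the topology of $\rho$. Take $\eta_m>0$ with $\sum_mq(\eta_mu_{j_m})$ so small that $\rho(\pi x)\le1$ on
$$\{x\in V\mid|x(j_m)|\le\eta_m\ \ \forall m\}.$$
This set is absolutely convex and absorbing, so it is a $\mu$-neighborhood of $0$ and contains a point $c\in C$. Write
$$c=y+\sum_{\nu=1}^ns_\nu u_{i_\nu},\qquad y=\pi c,\quad\rho(y)\le1,$$
with distinct $i_\nu\notin J$ and $s_\nu\ne0$. If $n=0$, the claim holds.

Otherwise, let $A$ be the support of $y$. For every rational box $O$ containing $(y,s)$, the family $\mathcal T(A,O)$ is infinite. Indeed, a finite family would have all its entries in $J$ and could be enlarged by $(i_1,\dots,i_n)$.

Fix $N$, average $N$ points of $C$ corresponding to disjoint tuples of $\mathcal T(A,O)$, and let $O$ shrink to $(y,s)$. After relabeling coordinates, these averages converge in a fixed finite-dimensional space to $y+z_N$. Here $z_N$ is supported outside $A$, and its nonzero coordinates consist of $N$ copies of $s_\nu/N$ for each $\nu$. The function $\Omega$ is invariant under relabeling and continuous on finite-dimensional subspaces. Since $\|y\|+\|z_N\|=\|c\|\le1$, Lemma 2.2(i) gives
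$$\inf_C\rho\le1+|\Omega(y+z_N)|\le6+|\Omega(z_N)|.$$
With $\sigma=\sum_\nu|s_\nu|$, we have
$$\Omega(z_N)=\sum_\nu s_\nu\,\psi\Big(\log N+\log\frac{\sigma}{|s_\nu|}\Big).$$
Take $N=\lceil\exp\zeta\rceil$, where $\zeta\to\infty$ through the zeros of $\psi$. All arguments of $\psi$ in this sum stay within a bounded distance of $\zeta$. Since $\psi'\to0$, the sum tends to $0$, and the claim follows.

Finally, let $x_0$ lie in the $\mu$-closure of a convex set $C'$. Let $U$ be a convex $\mu$-neighborhood of $0$, and let $\varepsilon>0$. Apply the claim to
$$C=\varepsilon^{-1}\big((C'-x_0)\cap U\cap\{x\mid\|x\|\le\varepsilon\}\big).$$
We obtain $c'\in C'$ with $c'-x_0\in U$ and $\rho(c'-x_0)<7\varepsilon$. Hence $x_0$ lies in the $\tau$-closure of $C'$. The two topologies therefore have the same closed convex sets, and (R) follows by separation in $(V,\mu)$. $\square$

## References

[1] P. L. Duren, B. W. Romberg and A. L. Shields, Linear functionals on $H^p$ spaces with $0<p<1$, *J. Reine Angew. Math.* **238** (1969), 32–60.

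[2] F. Ferro, A minimax theorem for vector-valued functions, *J. Optim. Theory Appl.* **60** (1989), 19–31.

[3] C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.* **67** (1990), 297–320.

[4] D. A. Gregory and J. H. Shapiro, Nonconvex linear topologies with the Hahn–Banach extension property, *Proc. Amer. Math. Soc.* **25** (1970), 902–905.

[5] N. J. Kalton, Basic sequences in F-spaces and their applications, *Proc. Edinburgh Math. Soc. (2)* **19** (1974/75), 151–167.

[6] N. J. Kalton, Quotients of F-spaces, *Glasgow Math. J.* **19** (1978), 103–108.

[7] N. J. Kalton, The three space problem for locally bounded F-spaces, *Compositio Math.* **37** (1978), 243–276.

[8] N. J. Kalton, The basic sequence problem, *Studia Math.* **116** (1995), 167–187.

[9] N. J. Kalton and N. T. Peck, Twisted sums of sequence spaces and the three space problem, *Trans. Amer. Math. Soc.* **255** (1979), 1–30.

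[10] N. J. Kalton, N. T. Peck and J. W. Roberts, "An F-space Sampler," Cambridge University Press, Cambridge, 1984.

[11] N. J. Kalton and J. H. Shapiro, Bases and basic sequences in F-spaces, *Studia Math.* **56** (1976), 47–61.

[12] S. J. Li, G. Y. Chen, K. L. Teo and X. Q. Yang, Generalized minimax inequalities for set-valued mappings, *J. Math. Anal. Appl.* **281** (2003), 707–723. Numbering follows the version of May 15, 2002.

[13] M. Ribe, Necessary convexity conditions for the Hahn–Banach theorem in metrizable spaces, *Pacific J. Math.* **44** (1973), 715–732.

[14] M. Ribe, Examples for the nonlocally convex three space problem, *Proc. Amer. Math. Soc.* **73** (1979), 351–355.

[15] J. H. Shapiro, Examples of proper, closed, weakly dense subspaces in nonlocally convex F-spaces, *Israel J. Math.* **7** (1969), 369–380.

[16] T. Tanaka, Generalized quasiconvexities, cone saddle points, and minimax theorem for vector-valued functions, *J. Optim. Theory Appl.* **81** (1994), 355–377.
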